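\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\piE}{\pi^{\mathrm{E}}}
\newcommand{\piail}{\pi^{\mathrm{AIL}}}

\title{Horizon-free Adversarial Imitation Learning from Arbitrary Experts:\\ A Survival-curve Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imitation learning builds a policy from demonstrations, and its error usually grows with the horizon $H$. Xu, Li, Yu and Luo showed that adversarial imitation learning with the total variation distance (TV-AIL) avoids this growth on MDPs with reachable bad absorbing states. With $S$ states and $N$ trajectories, its expected imitation gap is $O(\min\{1,\sqrt{S/N}\})$. Their theorem covers one expert per MDP, the deterministic policy that never fails. We remove this restriction. When failure is represented by one terminal state, we prove that TV-AIL has gap
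$O(\min\{1,\sqrt{S/N}\}+p\tau\log(2N))$
for every reward and every expert, including randomized and history-dependent ones. Here $p$ is the expert's failure probability and $\tau$ is the mixing time on good states. The earlier theorem is the case $p=0$. The new term is optimal up to the logarithm, since every learner can be forced to incur $\Omega(p\tau)$. The choice of divergence matters: Jensen--Shannon matching has gap $\Omega(H)$ on a three-state instance of the same class. We also treat several safe actions, approximate solutions, and mistakes that are only sometimes fatal.
\end{abstract}

\section{Introduction}

Imitation learning (IL) seeks a good policy from an expert's trajectories, without access to rewards. Behavioral cloning fits the expert's actions directly, and its errors can compound over the horizon \cite{ross,raj}. Adversarial imitation learning (AIL) matches state-action distributions instead \cite{abbeel,syed,ho}. On locomotion tasks it often succeeds from very few long trajectories.

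Xu, Li, Yu and Luo \cite{xu} explained this behavior on MDPs with reachable bad absorbing states (RBAS). In their model, one action keeps the agent among the good states and every other action makes it fall. The expert always plays the first action. They proved that TV-AIL then has an expected imitation gap of $O(\min\{1,\sqrt{S/N}\})$ for every $H$.

Their proof shows that TV-AIL recovers the expert exactly before the last stage. This is possible because the transition function already determines the expert. Real demonstrators randomize and sometimes fail, which raises two questions. Does the horizon-free guarantee hold when the expert is \emph{unknown and fallible}? If so, does it depend on the \emph{divergence} being minimized?

A small example shows the difficulty. Take one good state and pay reward $1$ for each safe step. Let the expert fall at the first stage with probability $p$, and never otherwise. TV-AIL fits the data exactly, so its value has standard deviation $H\sqrt{p(1-p)/N}$. Hence neither exact recovery nor a bound on the absolute error for each dataset can give a horizon-free result. One has to show that errors of order $H$ cancel in expectation, up to a bounded remainder.

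\subsection{Our Contribution}

We establish this cancellation with no assumption on the expert.

\begin{thm}[Informal Statement of Theorem~\ref{thm:main}]
On RBAS dynamics with one safe action, one terminal state and mixing time $\tau$, TV-AIL has expected imitation gap $O(\min\{1,\sqrt{S/N}\}+p\tau\log(2N))$ for every reward and every expert that falls with probability $p$.
\end{thm}

The algorithm and the performance criterion are those of \cite{xu}, and $p=0$ gives their main theorem. The new term involves neither $H$, nor $S$, nor the smallest transition probability. Our analysis tracks the \emph{survival curve}, the probability of not having fallen by each stage. We show that the learner's curve stays very close to the empirical one, which is unbiased.

\begin{thm}[Informal Statement of Theorem~\ref{thm:lower} and Proposition~\ref{prop:js}]
On this class, every learner has worst-case gap $\Omega(p\tau)$ when $H\ge 8N\tau$. Jensen--Shannon matching has gap $\Omega(H)$ for every fixed $N\ge2$ and $p\in(0,1)$.
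\end{thm}

Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and notation. Section~\ref{sec:main} gives the upper bounds and Section~\ref{sec:beyond} the lower bounds. Full proofs are in the appendices.

\section{Related Work}\label{sec:related}

For general tabular MDPs, Rajaraman et al.\ \cite{raj} obtained an expected gap of $O(SH^2\log N/N)$ for stochastic experts. For deterministic experts and known transitions they obtained $O(SH^{3/2}/N)$. Later work extended the second result to function approximation \cite{swamy} and to unknown transitions \cite{mbtail}. Plain distribution matching can incur $\Omega(H/\sqrt N)$ in general MDPs \cite{swamy,xu}.

Foster, Block and Misra \cite{foster} and Li, Zhou and Zhang \cite{mbail} gave variance-dependent guarantees for stochastic experts, for cloning and for model-based AIL respectively. These are horizon-free after the total reward is normalized to $[0,1]$. With per-step rewards in $[0,1]$, as here, they grow with $H$, including in the example above. Zhou et al.\ \cite{zhou} proved fast rates for a regularized AIL objective, with polynomial dependence on $H$.

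The closest work is \cite{xu}, from which we take the model and the algorithm. Its extensions include a modified last stage with gap $O(\min\{1,S/N\})$, and all its horizon-free results keep the expert that never falls. A single absorbing state for termination is used in practice by Kostrikov et al.\ \cite{dac}. Li et al.\ \cite{survival} found a related tendency toward survival in pessimistic offline reinforcement learning. The effect of the divergence on imitation of multimodal behavior is discussed in \cite{ke,ghasemipour}. We know of no earlier horizon-free bound for AIL, on the per-step reward scale, for experts that fail with constant probability.

\section{Preliminary}\label{sec:prelim}

\subsection{Episodic Markov Decision Process}

An MDP has $S$ states, at most $A$ actions per state, horizon $H\ge2$, initial law $\rho$, kernels $P_h$ and rewards $r_h\in[0,1]$. Policies may be randomized and history-dependent. Let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$, and let $V(\pi)=\sum_h\langle d_h^\pi,r_h\rangle$. The occupancies $d^\pi$ are exactly the nonnegative solutions of the flow equations
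\begin{equation}\label{eq:flow}
\sum_a d_1(s,a)=\rho(s),\qquad \sum_{a'} d_{h+1}(s',a')=\sum_{s,a}d_h(s,a)P_h(s'|s,a).
\end{equation}
Each solution is generated by the Markov policy $\pi_h(a|s)\propto d_h(s,a)$ \cite{puterman}. We write $d_h(s)$ for the state marginal, $\|\nu\|=\frac12\|\nu\|_1$, and $C$ for universal constants.

\subsection{Imitation Learning}

The learner knows $\rho$ and $P$ but not $r$. It receives $N$ independent trajectories of an expert $\piE$, whose occupancy is $d^{\ex}$. As in \cite{xu}, the imitation gap of its output $\pi$ is $V(\piE)-\E V(\pi)$, with the expectation over the data. For every reward,
\[
|V(\piE)-\E V(\pi)|\le\sum_h\|d_h^{\ex}-\E d_h^\pi\|.
\]

\subsection{Adversarial Imitation Learning}

Let $\hat d_h$ be the empirical state-action law at stage $h$. TV-AIL returns any minimizer $\piail$ of
\begin{equation}\label{eq:ail}
\sum_{h=1}^H\|d_h^\pi-\hat d_h\|_1=2H-2F(d^\pi),\qquad
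F(d):=\sum_{h=1}^H\sum_{s,a}\min\{d_h(s,a),\hat d_h(s,a)\}.
\end{equation}
We call $F$ the \emph{overlap}. A policy is \emph{$\varepsilon$-optimal} if its loss is within $\varepsilon$ of the minimum. Equivalently, its overlap is within $\varepsilon/2$ of the maximum.

\section{A Horizon-free Imitation Gap for Arbitrary Experts}\label{sec:main}

\subsection{RBAS Dynamics}

\begin{asmp}[RBAS dynamics]\label{asmp}
The dynamics have the following properties.
\begin{itemize}
\item The states are $G\cup\{b\}$ with $\rho(G)=1$. The terminal state $b$ is absorbing and has one action.
\item At each stage and each $s\in G$, the actions split into two nonempty sets. \emph{Safe} actions have $P_h(b|s,a)=0$, and \emph{fatal} actions have $P_h(b|s,a)=1$.
\item Good states are reachable: $c:=\min_{h<H}\min_{s,s'\in G}\max_{a\ \mathrm{safe}}P_h(s'|s,a)>0$.
\end{itemize}
\end{asmp}

Every RBAS MDP of \cite{xu} with at least two actions takes this form, with one safe action, once its bad state-action pairs are merged. Their expert never visits those pairs, so merging leaves the loss \eqref{eq:ail} unchanged. For fallible experts, merging cannot be omitted (Proposition~\ref{prop:needed}).

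Let $T$ be the stage at which a fatal action is played, with $T=\infty$ if there is none. The \emph{survival curve} of a policy is $g_h=\P(T>h)$ for $0\le h\le H$. At stage $h$, the safe pairs have mass $g_h$, the fatal pairs have mass $g_{h-1}-g_h$, and $b$ has mass $1-g_{h-1}$. We write $g^{\ex}$ and $\hat g$ for the expert's curve and the empirical curve, so $\E\hat g_h=g_h^{\ex}$. Put $p=1-g_H^{\ex}$ and $\hat p=1-\hat g_H$.

When there is one safe action, we label it $a^1$. Let $P_{t\to h}$ be the kernel from stage $t$ to stage $h$ of the chain that always plays $a^1$, and let $\mu_h=\rho P_{1\to h}$. The \emph{mixing time} $\tau$ is the least positive integer such that
\[
\|P_{t\to t+\tau}(s,\cdot)-P_{t\to t+\tau}(s',\cdot)\|\le\tfrac12
\qquad\text{for all }s,s'\in G\text{ and }t+\tau\le H.
\]
Reachability gives $\tau\le\lceil1/(c|G|)\rceil$, and $\tau$ can be far smaller. The standard contraction inequality gives, for every signed measure $\nu$ on $G$ of total mass zero,
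\begin{equation}\label{eq:mix}
\|\nu P_{t\to h}\|\le2^{-\lfloor(h-t)/\tau\rfloor}\|\nu\|.
\end{equation}

\subsection{Main Results}

First, TV-AIL never falls earlier than the demonstrations do, except possibly at the last stage.

\begin{prop}\label{prop:early}
Under Assumption~\ref{asmp}, for every dataset, every $\varepsilon$-optimal policy satisfies
\[
\sum_{h<H}(\hat g_h-g_h)_+\le\varepsilon/c.
\]
In particular, every minimizer has $g_h\ge\hat g_h$ for all $h<H$.
\end{prop}

Second, it does not fall much later.

\begin{prop}\label{prop:late}
Under Assumption~\ref{asmp} with one safe action, for every expert and every choice of minimizer,
\[
\E\sum_{h<H}(g_h-\hat g_h)\le Cp\tau\log(2N).
\]
\end{prop}

Together these propositions yield the main theorem.

\begin{thm}[Horizon-free Imitation Gap for Arbitrary Experts]\label{thm:main}
Under Assumption~\ref{asmp} with one safe action, for every expert, every reward, every $N\ge1$ and every choice of minimizer $\piail$,
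\[
|V(\piE)-\E V(\piail)|\le\sum_{h=1}^H\|d_h^{\ex}-\E d_h^{\piail}\|
\le\min\Big\{1,\frac12\sqrt{\frac SN}\Big\}+Cp\tau\log(2N).
\]
\end{thm}

\begin{rem}
For $p=0$ the second term vanishes whatever $\tau$ is, and we recover \cite[Theorem~4]{xu}. Rewards on bad states play no role in that case, by Proposition~\ref{prop:early}. For general $p$, one trajectory gives gap $O(\tau)$. The terminal state may carry reward, so the theorem also covers stopping problems, in which ending the episode can be the best decision.
\end{rem}

\begin{rem}
The guarantee concerns the expected gap. The example in the introduction shows that the value of TV-AIL need not concentrate on this scale when $0<p<1$.
\end{rem}

\subsection{Toward A Survival-curve Analysis}

A trajectory falls at most once, so all the decisions of a policy together disturb the safe chain by total mass at most one. Mixing erases each disturbance. Up to a total error of order $\tau$, the occupancy is therefore determined by the survival curve. We compare $g$ with $\hat g$ in three steps.

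\textbf{Step (I): early falls.} If $g_h<\hat g_h$, the learner puts more mass on $b$ than the data can match. We keep a little of this mass alive for one or two more stages and send part of it to a pair where the learner has too little mass. The overlap increases and all later stages are unchanged.

\textbf{Step (II): late falls.} Where $g_h>\hat g_h$, we compare the learner with an array whose curve lies $1/N$ \emph{below} $\hat g$, truncated at zero. This array can have negative entries, but the direction toward it is feasible, which is enough by concavity. The shift by $1/N$ makes the comparison informative even when the safe chain is nearly deterministic.

\textbf{Step (III): sampling noise.} Step (II) bounds a weighted sum of the delays, with random weights that can vanish. We split the delays into intervals, each attached to the fall of one demonstration. These falls are stopping times. A maximal inequality then removes the weights at a cost of $O(\tau\log(2N))$ per fall, with no union bound over stages.

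\subsection{Extensions}

\subsubsection{When Several Actions Are Safe and Solutions Are Approximate}

Suppose the terminal reward is zero, as in locomotion. Let $U_h(s)$ be the smallest value from $(h,s)$ among policies that play only safe actions, and put $\sigma=\max_h\max_{s,s'\in G}(U_h(s)-U_h(s'))$. Let $\Delta$ be the difference between the largest and smallest $V(\pi)$ among such policies.

\begin{thm}\label{thm:multi}
Under Assumption~\ref{asmp} with zero terminal reward, for every expert and every $\varepsilon$-optimal $\bar\pi$,
\[
V(\piE)-\E V(\bar\pi)\le\Delta+\Lambda+(\sigma+2)p+3\varepsilon/c,
\qquad \Lambda=\min\{1,(1+\ln H)\sqrt{SA/N}\}.
\]
With one safe action, $\Delta=0$ and $\sigma\le2\tau$, and one may take $\Lambda=\min\{1,\frac12\sqrt{S/N}\}$.
\end{thm}

With one safe action, this removes the logarithm from the upper bound on the gap. For $p=0$ it also strengthens \cite[Theorem~6]{xu}, whose error term is of order $\varepsilon/c(\bar\pi)$ for a quantity $c(\bar\pi)\le c$ that depends on the output policy. (For $p=0$, setting the rewards on bad states to zero can only increase the gap.)

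With several safe actions, $\Delta$ can be of order $H$. If all safe actions pay $1$, however, then $\Delta=\sigma=0$. The gap is then at most $3+3\varepsilon/c$ for every expert, with no mixing condition.

\subsubsection{When Mistakes Are Not Always Fatal}

In \cite{xu}, a two-stage example allows a wrong action to be survived with small probability. The next result allows every horizon, every expert and any fixed probability of falling.

\begin{thm}\label{thm:risky}
In Assumption~\ref{asmp} with one safe action, require of the other actions only that $P_h(b|s,a)\ge\gamma>0$. Their transitions are otherwise arbitrary. For every expert, every reward and every $\varepsilon$-optimal $\bar\pi$,
\[
|V(\piE)-\E V(\bar\pi)|\le(\varepsilon+23\tau/\gamma)/c.
\]
\end{thm}

\section{Lower Bounds And Limits of Horizon-free Imitation}\label{sec:beyond}

The new term in Theorem~\ref{thm:main} does not decay with $N$. No horizon-free bound can avoid this.

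\begin{thm}\label{thm:lower}
Let $p\in(0,1/2]$, let $\tau,N\ge1$ be integers, and let $H\ge8N\tau$. There are four-state dynamics satisfying Assumption~\ref{asmp}, with one safe action and mixing time at most $\tau$, with the following property. For every learner, there are a reward and a deterministic Markov expert that falls with probability at most $p$ for which the imitation gap is at least $p\tau/4$.
\end{thm}

In this range, TV-AIL is therefore minimax optimal up to a factor $O(\log(2N))$ whenever $p\tau\gtrsim\min\{1,\sqrt{S/N}\}$.

Experiments in \cite{xu} show that other divergences behave like total variation when the expert never falls. This similarity does not extend to fallible experts. Let $\mathrm{JS}(u,v)=\mathrm{KL}(u\|\frac{u+v}2)+\mathrm{KL}(v\|\frac{u+v}2)$ be the divergence used by GAIL \cite{ho}.

\begin{prop}\label{prop:js}
Let the safe chain be i.i.d.\ uniform on two good states. Let the safe action pay $1$ and all other rewards be $0$. Let the expert fall at stage $1$ with probability $p\in(0,1)$, and never otherwise. For each $N\ge2$ there is $\kappa(N,p)>0$ such that every minimizer of $\sum_h\mathrm{JS}(d_h^\pi,\hat d_h)$ has gap at least $\kappa(N,p)H$ for all large $H$. TV-AIL has gap at most $3$ on this instance.
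\end{prop}

Finally, two features of Assumption~\ref{asmp} cannot be dropped.

\begin{prop}\label{prop:needed}
TV-AIL can have gap at least $H/4-5$, with a bounded number of states and i.i.d.\ good states, if either (i) no action is safe at one stage, or (ii) the loss distinguishes two bad states.
\end{prop}

\section{Conclusion}

The horizon-free guarantee of TV-AIL on RBAS dynamics does not require an expert that is deterministic, infallible or recoverable from the data. TV-AIL nearly reproduces the empirical survival curve, so its large fluctuations cancel in expectation. Fallibility costs $p\tau$ up to a logarithm, and no learner avoids this cost in the worst case.

We do not know whether the factor $\log(2N)$ in Theorem~\ref{thm:main} is necessary, or whether the dependence on $c$ in the extensions is sharp. It also remains open to characterize the divergences that share this property with total variation.

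\appendix

\section{Proof of Results in Section~\ref{sec:main}}

\subsection{A Useful Property of RBAS Dynamics}

Suppose there is one safe action. For a possibly signed solution $d$ of \eqref{eq:flow} and $s\in G$, write $x_h(s)=d_h(s,a^1)$, $k_h(s)=\sum_{a\ne a^1}d_h(s,a)$ and $g_h=x_h(G)$. Also write $\hat x_h(s)=\hat d_h(s,a^1)$.

\begin{lem}\label{lem:flow}
We have $x_h=\mu_h-\sum_{t\le h}k_tP_{t\to h}$. For every $m\le H$,
\[
\sum_{h\le m}\|x_h-g_h\mu_h\|\le2\tau\sum_{t\le m}\|k_t\|_1.
\]
\end{lem}

\begin{proof}
The identity follows from $x_1=\rho-k_1$ and $x_h=x_{h-1}P_{h-1\to h}-k_h$. It gives
\[
x_h-g_h\mu_h=-\sum_{t\le h}(k_t-k_t(G)\mu_t)P_{t\to h}.
\]
Each $k_t-k_t(G)\mu_t$ has mass zero and $\|\cdot\|$-norm at most $\|k_t\|_1$. Apply \eqref{eq:mix} and $\sum_{j\ge0}2^{-\lfloor j/\tau\rfloor}=2\tau$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:early}}

Let $B(d)=\sum_{h<H}(\hat g_h-g_h)_+$ and fix $0<\kappa<c/2$. Let $d$ maximize $F+\kappa B$ over the compact set of occupancies. We claim that $B(d)=0$. Call a coordinate \emph{overfull} if $d>\hat d$ there, and \emph{underfull} if $d<\hat d$.

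Suppose the claim fails, and let $h<H$ be the first stage with $g_h<\hat g_h$. Then $g_{h-1}-g_h>\hat g_{h-1}-\hat g_h$, so some fatal pair $(s,a)$ is overfull at stage $h$. Also $b$ is overfull at stage $h+1$. Choose an underfull pair $(s',a')$ at stage $h+1$ as follows.
\begin{itemize}
\item If $g_{h+1}\ge\hat g_{h+1}$, then $g_h-g_{h+1}<\hat g_h-\hat g_{h+1}$, so we can choose a fatal pair.
\item If $g_{h+1}<\hat g_{h+1}$, we can choose a safe pair. In this case $b$ is also overfull at stage $h+2$, if that stage exists.
\end{itemize}

Modify the policy on a portion $\lambda$ of the mass that would play $(s,a)$ at stage $h$. This mass instead plays a safe action that reaches $s'$ with probability at least $c$. At stage $h+1$ it plays $a'$ if it is at $s'$, and a fatal action otherwise. If it is still in $G$ at stage $h+2$, it plays a fatal action.

The only coordinates that decrease are the overfull ones named above. For small $\lambda>0$ they lose no overlap, while $(s',a')$ gains at least $c\lambda$. The curve $g$ changes only at $h$ and $h+1$, by at most $\lambda$ each. Thus $F+\kappa B$ increases by at least $(c-2\kappa)\lambda>0$, a contradiction.

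It follows that $F(d')+\kappa B(d')\le\max F$ for every occupancy $d'$. An $\varepsilon$-optimal policy therefore has $B\le\varepsilon/(2\kappa)$. Let $\kappa\uparrow c/2$. \qed

\subsection{Proof of Proposition~\ref{prop:late}}

Let $d$ be the minimizer's occupancy. In this proof, sums over stages run over $1\le h<H$ unless stated otherwise. By Proposition~\ref{prop:early}, $g_h\ge\hat g_h$ at these stages and $\sum_h\|k_h\|_1\le\hat p$.

\paragraph{A signed comparison.}
Let $J=\{h<H:g_h>\hat g_h\}$. For $0\le h<H$ define
\[
g_h^0=(\hat g_h-1/N)_+\ \text{ if }h\in J,\qquad g_h^0=\hat g_h\ \text{ otherwise}.
\]
The first stage $h$ of a maximal run of $J$ has $\hat g_h<g_h\le g_{h-1}=\hat g_{h-1}$, so a demonstration falls there. Hence there are at most $N\hat p$ runs. The increases of $g^0$ therefore total at most $\hat p$, and its decreases total at most $2\hat p$.

An increase at stage $h$ requires $h-1\in J$ and $h\notin J$. Then $g_{h-1}>\hat g_{h-1}\ge\hat g_h=g_h$, so $d_h$ is positive on some fatal pair.

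Build a solution $d^0$ of \eqref{eq:flow} with curve $g^0$, forward in time. If $g_h^0\le g_{h-1}^0$, assign the required fraction of each good state's mass to a fatal action. If $g_h^0>g_{h-1}^0$, put the negative mass $g_{h-1}^0-g_h^0$ on a fatal pair where $d_h>0$, and zero on the other fatal pairs. The flow equations determine the safe entries. At stage $H$, assign all good mass to $a^1$.

The safe and terminal entries of $d^0$ are nonnegative, so $d^0$ is negative only where $d$ is positive. Thus $d+\lambda(d^0-d)$ is an occupancy for small $\lambda>0$.

Let $F^+$ be $F$ with the term $\min\{d_{h+1}(b),\hat d_{h+1}(b)\}$ replaced by $d_{h+1}(b)$ for each $h\in J$. This function is concave on all real arrays, and it equals $F$ near $d$. Since $d$ maximizes $F$ over occupancies, concavity along the segment gives
\begin{equation}\label{eq:concave}
F^+(d^0)\le F^+(d).
\end{equation}

We evaluate both sides. Put $O_h=\sum_s(x_h(s)-\hat x_h(s))_+$, and define $O_h^0$ likewise from $d^0$. For $d$, the safe terms at stage $h<H$ and the terminal term at stage $h+1$ sum to $(g_h-O_h)+(1-g_h)=1-O_h$. For $d^0$ they sum to $1-O_h^0$. The fatal terms over all $H$ stages total at most $\hat p$ for $d$, and at least $-\hat p$ for $d^0$. By Lemma~\ref{lem:flow}, the safe terms of $d$ at stage $H$ exceed those of $d^0$ by at most $\sum_s(\mu_H(s)-x_H^0(s))_+\le2\hat p$. Hence \eqref{eq:concave} gives $\sum_h(O_h-O_h^0)\le4\hat p$.

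Define
\[
\Psi_h(v)=\sum_s(v\mu_h(s)-\hat x_h(s))_+,\qquad
\Gamma_h=N[\Psi_h(g_h)-\Psi_h(g_h^0)]\ge0.
\]
The measures $x_h$ and $g_h\mu_h$ have equal mass, so $|O_h-\Psi_h(g_h)|\le\|x_h-g_h\mu_h\|$. The same holds for $d^0$. By Lemma~\ref{lem:flow}, these errors total at most $2\tau\hat p$ and $6\tau\hat p$ respectively. Therefore
\begin{equation}\label{eq:gamma}
\sum_h\Gamma_h\le12\tau N\hat p.
\end{equation}

\paragraph{Pointwise bounds.}
Extend each demonstration after its fall, as though it had played $a^1$ from then on. This gives $N$ independent safe chains $(s_h^i)_{h\le H}$ with fall times $T_i$. Let $\cF_h$ be generated by these chains and the demonstrated actions through stage $h$. Each $T_i$ is a stopping time. Given $\cF_h$, the chains continue independently with the safe kernels.

Put $K=5000$ and $w=\tau\lceil\log_2(4(K+1)N)\rceil$. Let $\cI_h=\{i:T_i>h-w\}$ and $n_h=|\cI_h|$. Let $n_h(s)$ count the $i\in\cI_h$ with $s_h^i=s$. Define
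\begin{gather*}
\psi_h(v)=\sum_s(v\mu_h(s)-n_h(s))_+,\qquad X_h=\psi_h(n_h)-\psi_h(n_h-1),\\
Z_h=\sum_{i\in\cI_h}(1-\mu_h(s_h^i)),\qquad Y_h=\min\{1,Z_h\},\qquad y_h=(Ng_h-n_h)_+.
\end{gather*}
The function $\psi_h$ is convex, nondecreasing, $1$-Lipschitz and zero on $(-\infty,0]$. In particular $X_h\in[0,1]$. Each fall contributes to $n_h-N\hat g_h$ at no more than $w$ stages, so
\begin{equation}\label{eq:lag}
N\sum_h(g_h-\hat g_h)\le wN\hat p+\sum_hy_h.
\end{equation}

We claim that
\begin{equation}\label{eq:point}
\lceil y_h\rceil X_h\le\Gamma_h,\qquad y_h\le\Gamma_h+\lceil y_h\rceil Y_h.
\end{equation}
Both are trivial if $y_h=0$. If $y_h>0$, then $h\in J$. For $u\ge u'$, the difference $(u-m)_+-(u'-m)_+$ is nonincreasing in $m$. Since $n_h(s)\ge N\hat x_h(s)$ and $n_h\ge N\hat g_h$,
\[
\Gamma_h\ge\psi_h(Ng_h)-\psi_h(N\hat g_h-1)\ge\psi_h(n_h+y_h)-\psi_h(n_h-1).
\]
By convexity the right side is at least $(1+y_h)X_h$, which proves the first inequality. Next, $\psi_h(n_h+y_h)\ge y_h$ and
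\[
\psi_h(n_h-1)\le\psi_h(n_h)=\Big\|\sum_{i\in\cI_h}(\mu_h-\delta_{s_h^i})\Big\|\le Z_h.
\]
Thus $y_h\le\Gamma_h+Z_h$. This proves the second inequality when $Z_h\le1$, and it is trivial when $Z_h>1$.

\paragraph{Intervals attached to falls.}
Let $T_{(1)}\le\dots\le T_{(N)}$ be the ordered fall times, which are stopping times. For $1\le i\le N$ put
\[
I_i=\{h<H:n_h\le N-i<Ng_h\}.
\]
The condition $n_h\le N-i$ means $h\ge T_{(i)}+w$, and $g$ is nonincreasing. So $I_i$ is empty or is an interval starting at $T_{(i)}+w$. Each $h$ lies in exactly $\lceil y_h\rceil$ of these intervals.

The right endpoint of $I_i$ may depend on all the data. Lemma~\ref{lem:max} bounds the maximum over right endpoints, so it applies and gives
\[
\E\sum_h\lceil y_h\rceil(Y_h-8KX_h)\le(8K+3)w\sum_i\P(T_{(i)}<\infty)=(8K+3)wNp.
\]
With \eqref{eq:gamma} and \eqref{eq:point}, we obtain
\[
\E\sum_hy_h\le12(8K+1)\tau Np+(8K+3)wNp.
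\]
Insert this in \eqref{eq:lag} and use $w\le C\tau\log(2N)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For $h<H$, split $d_h^{\ex}-\E d_h$ into its safe, fatal and terminal coordinates. Before stage $H$, the fatal mass of the expert totals at most $p$. By Proposition~\ref{prop:early}, so does the expected fatal mass of the learner. Applying Lemma~\ref{lem:flow} to both gives
\[
\sum_{h<H}\|d_h^{\ex}-\E d_h\|\le(4\tau+1)p+\sum_{h<H}|g_h^{\ex}-\E g_h|.
\]
Since $g_h^{\ex}=\E\hat g_h$ and $g_h\ge\hat g_h$, Proposition~\ref{prop:late} bounds the last sum by $Cp\tau\log(2N)$.

At stage $H$, every occupancy has $x_H\le\mu_H$. Its distance from $\mu_H\otimes\delta_{a^1}$ is therefore $1-g_H$. By Lemma~\ref{lem:last}(a),
\[
\|d_H^{\ex}-\E d_H\|\le2p+(g_H^{\ex}-\E g_H)\le3p+\min\{1,\tfrac12\sqrt{S/N}\}.
\]
Adding the two bounds proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}

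Put $U_{H+1}=0$ and $M_h=\max_{t\ge h}\max_{s\in G}U_t(s)$. The Bellman equation gives $\min U_{h+1}\le U_h(s)\le1+\max U_{h+1}$. Hence $\omega_h:=M_h-M_{h+1}$ lies in $[0,1]$, and $\min U_h$ is nonincreasing in $h$. The latter fact implies $M_h-\sigma\le U_h(s)\le M_h$.

For a policy $\pi$, let $\pi^+$ follow $\pi$ until it would play a fatal action, and from that stage follow a safe policy attaining $U$. The terminal reward is zero, so
\[
V(\pi^+)-V(\pi)=\E^\pi[U_T(s_T)-r_T(s_T,a_T);\,T\le H].
\]
Also $\E^\pi[M_T;\,T\le H]=\sum_h\omega_h(1-g_h)$. Use $U_T-r_T\le M_T$ for the learner and $U_T-r_T\ge M_T-\sigma-1$ for the expert. The two completed policies are safe, so their values differ by at most $\Delta$. This gives
\[
V(\piE)-V(\bar\pi)\le\Delta+(\sigma+1)p+\sum_{h=1}^H\omega_h(g_h^{\ex}-g_h).
\]

Take expectations. The weights do not depend on the data, so the stages $h<H$ contribute $\E\sum_{h<H}\omega_h(\hat g_h-g_h)\le\varepsilon/c$ by Proposition~\ref{prop:early}. By Lemma~\ref{lem:last} and $c\le1$, stage $H$ contributes at most $\Lambda+p+2\varepsilon/c$. With one safe action there is only one safe policy, so $\Delta=0$, and summing \eqref{eq:mix} gives $\sigma\le2\tau$. \qed

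\subsection{Proof of Theorem~\ref{thm:risky}}

For a policy, let $\alpha_h=\P(s_h\in G)$, and let $z_h$ be its state law restricted to $G$. Define
\begin{equation}\label{eq:Q}
Q_h(\alpha)=\alpha\,\mu_h\otimes\delta_{a^1}+(1-\alpha)\delta_b.
\end{equation}
Every policy plays at most $1/\gamma$ unsafe actions in expectation. Hence $z_{h+1}=z_hP_{h\to h+1}+\zeta_{h+1}$ with $\sum_h\|\zeta_h\|_1\le2/\gamma$. The proof of Lemma~\ref{lem:flow} gives $\sum_h\|z_h-\alpha_h\mu_h\|\le4\tau/\gamma$. Accounting for the unsafe actions themselves, we get
\begin{equation}\label{eq:approx}
\sum_h\|d_h-Q_h(\alpha_h)\|\le5\tau/\gamma.
\end{equation}

Let $\hat\alpha_h$ be the fraction of demonstrations in $G$ at stage $h$. Let $\tilde d_h$ be $\hat d_h$ with every action on $G$ relabeled as $a^1$. Then $\E\sum_h\|\tilde d_h-\hat d_h\|\le1/\gamma$.

Put $\phi_h(\alpha)=\|Q_h(\alpha)-\tilde d_h\|$, a $1$-Lipschitz function. For $\alpha\ge\hat\alpha_h$ it equals $\sum_{s\in G}(\alpha\mu_h(s)-\hat d_h(s))_+$, and some $s\in G$ has $\hat\alpha_h\mu_h(s)\ge\hat d_h(s)$. For $\alpha\le\hat\alpha_h$ it equals $\sum_{s\in G}(\hat d_h(s)-\alpha\mu_h(s))_+$, and some $s\in G$ satisfies the reverse inequality. Since $\mu_h\ge c$ for $h\ge2$, and $\alpha_1=\hat\alpha_1=1$, the learner satisfies
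\[
\phi_h(\alpha_h)-\phi_h(\hat\alpha_h)\ge c|\alpha_h-\hat\alpha_h|\qquad\text{for all }h.
\]

Compare $\bar\pi$ with the following policy. Pick a demonstration uniformly, play $a^1$ before its last stage in $G$, and play unsafe actions from that stage on. This policy has $\alpha'_h\ge\hat\alpha_h$ and $\sum_h(\alpha'_h-\hat\alpha_h)\le1/\gamma$. By $\varepsilon$-optimality and \eqref{eq:approx} for both policies,
\[
c\,\E\sum_h|\alpha_h-\hat\alpha_h|\le\varepsilon/2+10\tau/\gamma+3/\gamma.
\]
Finally, $Q_h$ is affine and $\hat\alpha_h$ is unbiased. Applying \eqref{eq:approx} to the expert and the learner gives
$\sum_h\|d_h^{\ex}-\E d_h\|\le10\tau/\gamma+\E\sum_h|\alpha_h-\hat\alpha_h|$, which proves the claim. \qed

\section{Proof of Results in Section~\ref{sec:beyond}}

\subsection{Proof of Theorem~\ref{thm:lower}}

As in \cite{raj}, we hide the expert's decisions in rare states. Let $m=8N$, $q=p/m$ and $G=\{0,+1,-1\}$. Divide the stages into blocks of length $\tau$. At the first stage of each block, the safe chain is drawn afresh from $(1-2q,q,q)$. Within a block it stays put. We restore reachability at the end.

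Draw $\theta$ uniformly from $\{\pm1\}^m$. The expert falls exactly when it is at $-\theta_j$ at the first stage of a block $j\le m$. Throughout that block, the safe action pays $1$ at $\theta_j$ and $0$ at $-\theta_j$. All other rewards, including the terminal reward, equal $1/2$. The expert falls with probability $p'=1-(1-q)^m\in[3p/4,p]$. Its value is $H/2+\tau p'/2\ge H/2+3p\tau/8$.

For a fixed policy, the expected reward in block $j$ in excess of $\tau/2$ depends on $\theta$ only through $\theta_j$. It is odd in $\theta_j$ and at most $q\tau/2$. If no demonstration visits $\pm1$ in block $j$, the likelihood of the data does not depend on $\theta_j$. The learner's excess then has conditional mean zero. Such a visit occurs with probability at most $2Nq$. The learner's total expected excess is therefore at most
\[
m\cdot2Nq\cdot q\tau/2=p^2\tau/8\le p\tau/16.
\]
Its gap, averaged over $\theta$, is at least $5p\tau/16$.

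Now mix each within-block safe kernel with the uniform law on $G$, with weight $\zeta>0$. Assumption~\ref{asmp} then holds, and $p'$ is unchanged. The mixing time is at most $\tau$, because any $\tau$ consecutive transitions include a fresh draw. By coupling, the gap of every learner changes by at most $(N+2)H^2\zeta$. Choose $\zeta$ to make this at most $p\tau/16$. Some $\theta$ then has gap at least $p\tau/4$. \qed

\subsection{Proof of Proposition~\ref{prop:js}}

The bound for TV-AIL is Theorem~\ref{thm:multi} with $\Delta=\sigma=0$.

Suppose $n$ demonstrations survive stage $1$, and put $u=n/N$. For $h\ge2$ let $\varphi_h(g)=\mathrm{JS}(Q_h(g),\hat d_h)$, with $Q_h$ as in \eqref{eq:Q}. Then
\[
\varphi_h'(g)=\log\Big(1+\frac{1-u}{1-g}\Big)-\frac12\sum_{s\in G}\log\Big(1+\frac{2\hat x_h(s)}g\Big),
\]
which is strictly increasing on $(0,1)$. For $n=0$ it is positive. For $0<n<N$, concavity of the logarithm gives $\varphi_h'(u)\ge0$. For $n=1$ we have $\varphi_h'(u)=\log2-\frac12\log3>0$.

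So there are numbers $v_n$, with $v_n=n/N$ for $n\ne1$ and $0<v_1<1/N$, such that every possible $\varphi_h$ is strictly increasing on $[v_n,1]$. For fixed $N$, only finitely many functions $\varphi_h$ can occur.

Here $\tau=1$, so Lemma~\ref{lem:flow} gives $\sum_h\|d_h-Q_h(g_h)\|\le3$ for every policy. The function $\mathrm{JS}$ is bounded and uniformly continuous. The loss is therefore $\sum_{h\ge2}\varphi_h(g_h)+o(H)$, uniformly over policies and datasets.

The curve $\min\{g_h,v_n\}$, $h\ge1$, is nonincreasing and so is realized by some policy. Comparing a minimizer with this policy shows that, for each $\delta>0$, only $o(H)$ stages have $g_h>v_n+\delta$. The minimizer's value $\sum_hg_h$ is thus at most $(v_n+o(1))H$. Since $V(\piE)=H\,\E[n/N]$, the gap is at least
\[
\big(\P(n=1)(1/N-v_1)-o(1)\big)H,
\]
and $\P(n=1)>0$. \qed

\subsection{Proof of Proposition~\ref{prop:needed}}

In both examples, $a^1$ pays $1$ on good states, all other rewards are zero, and a fatal action is always available.

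(i) Take one good state and $N=1$. At stage $1$, let $a^1$ lead to $b$ with probability $1/2$; afterwards it is safe. The expert always plays $a^1$ and has the optimal value $(H+1)/2$. If the demonstration reaches $b$, falling at once has overlap $H-1$. A minimizer then spends at most one expected stage in $G$ after stage $1$, so its value is at most $2$. This happens with probability $1/2$, so the gap is at least $(H+1)/4-1$.

(ii) Take four good states and two bad states, each bad state with one action. The initial state is uniform on the good states. Each next state is uniform in the set, good or bad, to which the action leads. Let $N=2$, and let the expert fall at stage $1$ with probability $1/2$ and never otherwise.

Write $\alpha_h=\P(s_h\in G)$ for the learner. If exactly one demonstration falls, the overlap at stage $h\ge2$ is at most $(1-\alpha_h)/2+\alpha_h/4$, with equality at $\alpha_h=0$. If both fall, it equals $(1-\alpha_h)/2$ or $1-\alpha_h$. In each case, falling at once gains at least $\alpha_h/4$ at every stage $h\ge2$ and loses at most $1$ at stage $1$. So a minimizer has $\sum_{h\ge2}\alpha_h\le4$ and value at most $5$. This happens with probability $3/4$, while $V(\piE)=H/2$. The gap is at least $H/4-5$. \qed

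\section{Technical Lemmas}

\begin{lem}[Last stage]\label{lem:last}
Under Assumption~\ref{asmp}, every $\varepsilon$-optimal policy satisfies the following bounds.
\begin{itemize}
\item[(a)] With one safe action, $g_H^{\ex}-\E g_H\le\min\{1,\frac12\sqrt{S/N}\}+p+\varepsilon/c+\varepsilon/2$.
\item[(b)] In general, $g_H^{\ex}-\E g_H\le\E\|d_H-d_H^{\ex}\|\le\min\{1,(1+\ln H)\sqrt{SA/N}\}+\varepsilon/2$.
\end{itemize}
\end{lem}

\begin{proof}
By Cauchy--Schwarz, an empirical law from $N$ samples on $m$ points has expected $\|\cdot\|$-error at most $\frac12\sqrt{m/N}$.

(a) By changing only its last decision rule, the learner could obtain overlap $\sum_{s\in G}\min\{d_H(s),\hat d_H(s)\}$ on the good pairs at stage $H$. Its actual overlap there is at most $g_H+\hat g_{H-1}-\hat g_H$. Hence
\[
\hat g_H-g_H\le\sum_{s\in G}(\hat d_H(s)-d_H(s))_++\varepsilon/2.
\]
Both $d_H(s)$ and $d_H^{\ex}(s)$ are at most $\mu_H(s)$. The sum is therefore at most $\sum_s(\hat d_H(s)-d_H^{\ex}(s))_++1-g_{H-1}$. Proposition~\ref{prop:early} gives $1-g_{H-1}\le\hat p+\varepsilon/c$. Take expectations.

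(b) We adapt the suffix-averaging device of Shamir and Zhang \cite{shamir}. Let $e_h=\E\|d_h-d_h^{\ex}\|$, $e_0=0$, $\eta=\sqrt{SA/N}$ and $m_k=\frac1k\sum_{h>H-k}e_h$.

Replace the learner's last $k$ decision rules by those of a Markov policy with occupancy $d^{\ex}$. Markov kernels contract total variation, so the new policy has expected error at most $e_{H-k}$ at each of these stages. By $\varepsilon$-optimality and the triangle inequality,
\[
m_k\le e_{H-k}+\eta+\frac{\varepsilon}{2k}.
\]
For $k<H$ we have $(k+1)m_{k+1}=km_k+e_{H-k}$, and thus
\[
m_k\le m_{k+1}+\frac{\eta}{k+1}+\frac{\varepsilon}{2k(k+1)}.
\]
Summing, and using $m_H\le\eta+\varepsilon/(2H)$, gives $e_H=m_1\le(1+\ln H)\eta+\varepsilon/2$. Also $e_H\le1$.
\end{proof}

\begin{lem}[Independent samples]\label{lem:iid}
Let $s^1,\dots,s^n$ be i.i.d.\ from a law $\mu$ on a finite set, with counts $n(s)$. Put
\[
X=\sum_s\min\{(n\mu(s)-n(s))_+,\mu(s)\},\qquad Y=\min\Big\{1,\sum_i(1-\mu(s^i))\Big\}.
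\]
Then $\E Y\le K\,\E X$ with $K=5000$.
\end{lem}

\begin{proof}
The case $n=0$ is trivial. For $n\ge1$, let $W\sim\mathrm{Bin}(n,q)$ and $\xi=nq-W$. We claim that
\begin{equation}\label{eq:bin}
\E\min\{\xi_+,q\}\ge q\min\{1,n(1-q)\}/2500.
\end{equation}
If $nq\le1/2$, then $W=0$ with probability at least $1/2$, and then $\xi\ge q$. If $n(1-q)\le1/2$, then $W<n$ with probability at least $n(1-q)/2$, and then $\xi\ge1/2$. Both cases give \eqref{eq:bin}.

Otherwise $v=nq(1-q)\ge1/4$, and $\E\xi^4\le v+3v^2\le7v^2$. H\"older's inequality gives $\E|\xi|\ge\sqrt{v/7}$, so $\E\xi_+\ge\sqrt{v/28}$. By the Paley--Zygmund inequality, $\xi_+\ge\frac12\sqrt{v/28}\ge1/22$ with probability at least $1/112$. Since $22\cdot112<2500$, \eqref{eq:bin} follows.

Let $\beta=1-\max_s\mu(s)$. Summing \eqref{eq:bin} over $s$ gives $\E X\ge\min\{1,n\beta\}/2500$. On the other hand, $\E Y\le\min\{1,n(1-\sum_s\mu(s)^2)\}\le2\min\{1,n\beta\}$.
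\end{proof}

\begin{lem}[Maximal inequality]\label{lem:max}
Use the notation of the proof of Proposition~\ref{prop:late}, with empty sums equal to zero. For every stopping time $T\ge1$, on the event $\{T<\infty\}$,
\[
\E\Big[\max_{u<H}\sum_{h=T+w}^u(Y_h-8KX_h)\ \Big|\ \cF_T\Big]\le(8K+3)w.
\]
\end{lem}

\begin{proof}
For $h>w$, let $\bar X_h$ and $\bar Y_h$ be the conditional means of $X_h$ and $Y_h$ given $\cF_{h-w}$. Under this conditioning, $\cI_h$ is fixed and the states $(s_h^i)_{i\in\cI_h}$ are independent. By \eqref{eq:mix}, the total variation distance of their joint law from $\mu_h^{\otimes n_h}$ is at most
\[
\frac1{4(K+1)N}\sum_{i\in\cI_h}\big(1-\mu_{h-w}(s_{h-w}^i)\big)\le\frac{Y_{h-w}}{4(K+1)}.
\]
Here we used $\cI_h\subseteq\cI_{h-w}$ and $Z_{h-w}\le N$. As functions of these states, $X_h$ and $Y_h$ are the $[0,1]$-valued statistics of Lemma~\ref{lem:iid}. Therefore
\begin{equation}\label{eq:cond}
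\bar Y_h\le K\bar X_h+Y_{h-w}/4.
\end{equation}

Every random variable $\xi\in[0,1]$ satisfies $\E e^{\xi}\le e^{2\E\xi}$ and $\E e^{-\xi}\le e^{-\E\xi/2}$. Condition on $\cF_T$ and split the stages $h\ge T+w$ into their $w$ residue classes modulo $w$. Along each class, the exponentials of the partial sums of $Y_h-2\bar Y_h$ form a nonnegative supermartingale starting at $1$. The same holds for $\bar X_h/2-X_h$.

By Ville's inequality, the maximum of each such sequence of partial sums exceeds $a\ge0$ with probability at most $e^{-a}$, so it has mean at most $1$. Summing over classes gives random variables $R,R'\ge0$, each of conditional mean at most $w$, such that for all $u$ simultaneously,
\[
\sum Y_h\le2\sum\bar Y_h+R,\qquad\sum\bar X_h\le2\sum X_h+2R'.
\]
All sums here run from $T+w$ to $u$. Combining these bounds with \eqref{eq:cond} and $\sum Y_{h-w}\le w+\sum Y_h$ yields
\[
\sum Y_h\le8K\sum X_h+8KR'+2R+w.
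\]
Take the maximum over $u$ and then the conditional expectation.
\end{proof}

\end{document}
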